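# Minimax Variable Selection for Multi-center Competing Risks Data with Center-specific Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stratified proportional subdistribution hazard (PSH) model when every center has its own baseline hazard, its own competing risk and its own censoring distribution. Existing theory for this model requires either large centers or a censoring distribution shared by all of them. We determine what can be achieved when neither is available.

With $n$ patients in centers of size $m\ge2$ and $d$ candidate covariates, the minimax error of a sparse coefficient vector in the maximum norm is of order $\{\log(3d)/n\}^{m/(2m+1)}$. This is also the order of the weakest effect that can be selected reliably. Center size thus plays the part that smoothness plays in nonparametric regression, and matched pairs have rate $n^{-2/5}$. At no fixed center size can an estimator be uniformly root-$n$ consistent, although the parametric rate returns if the censoring distributions are known.

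The bounds are nonasymptotic and cover arbitrary unequal center sizes as well as $d>n$. Their constants do not depend on the number or the sizes of the centers. A convex penalized likelihood that uses only the early follow-up of small centers attains the rate.

## 1 Introduction

Transplant registries pool patients from hundreds of centers. A kidney recipient may lose the graft, or may die while it still functions, and the second outcome prevents the first. Centers differ in the risk of both outcomes. They also differ in how long they keep track of their patients. A search for the risk factors of graft failure has to allow for all three differences.

The PSH model of Fine and Gray (1999) relates covariates to the cumulative incidence of one cause. Zhou et al. (2011) gave each center its own baseline. Fu et al. (2016) penalized the resulting likelihood and obtained root-$n$ consistency and the oracle properties. Both papers work in one of two regimes.

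- Under regular stratification there are finitely many large centers, and each may have its own censoring distribution.
- Under high stratification there are many small centers, and the weights come from a common censoring distribution.

Fu et al. (2016) keep the number of covariates fixed and leave the high-dimensional case open. The common censoring distribution may look like a technical convenience, since the stratified Cox model needs no such assumption even for pairs (Holt and Prentice, 1974; Ridder and Tunalı, 1999).

Later work has relaxed other restrictions. Hou et al. (2019) treated the high-dimensional PSH model with one baseline and one censoring distribution. Xia et al. (2023) treated the high-dimensional stratified Cox model, with bounds that require the smallest stratum to grow. He et al. (2016) and Khanal et al. (2023) fitted regression models for the censoring weights. Scheike et al. (2026) made use of known administrative censoring times. To our knowledge, no rate of convergence or minimax lower bound has been published for the stratified PSH model with small centers and unrestricted center-specific censoring.

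In this paper we find the minimax rate for that problem. For centers of sizes $n_1,\dots,n_K$ and $d$ covariates, let $\delta$ be the positive root of

$$\sum_{k=1}^K n_k\,\delta^{\,2+1/n_k}=\log(3d).\tag{1}$$

We assume bounded hazards, sparsity and a nonsingular information matrix, and prove three statements.

(a) A penalized estimator has maximum-norm error $O(\delta)$. It selects the true model when the nonzero effects exceed a constant multiple of $\delta$.

(b) No estimator has error of smaller order. No procedure reliably selects effects of size a small constant multiple of $\delta$.

(c) Under the same conditions, the rate $\{\log(3d)/n\}^{1/2}$ is attainable if the censoring distributions are known.

Statement (b) is the main contribution. It shows that the root-$n$ theory for high stratification cannot be extended uniformly to center-specific censoring, by any method.

Several ingredients are borrowed. Pairwise conditioning follows Holt and Prentice (1974) and Liang and Qin (2000). The Kaplan–Meier bias calculation is classical (Gill, 1980). The analysis of the penalty follows Ye and Zhang (2010) and Huang et al. (2013). Estimation from very short durations, at slower than parametric rates, is known for mixed Weibull models (Honoré, 1990; Ishwaran, 1996). Approximate elimination of incidental parameters is studied by Dhaene and Weidner (2023). Lower bounds by moment matching appear in Lepski et al. (1999) and Cai and Low (2011). The construction in Appendix B, which gives the exact exponent at every center size, appears to be new.

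Section 2 presents the estimator and describes the two bounds. Section 3 evaluates the rate in three designs, Section 4 evaluates it for a transplant registry, and Section 5 discusses limitations. The theorems are stated and proved in Appendices A and B.

## 2 Variable Selection under Center-specific Censoring

### 2.1 Notation

Center $k=1,\dots,K$ has $n_k\ge2$ patients, and $n=\sum_kn_k$. Patient $i$ in center $k$ has covariates $Z_{ki}\in\mathbb R^d$, failure time $T_{ki}$, cause $\epsilon_{ki}\in\{1,2\}$ and censoring time $C_{ki}$. Cause 1 is of interest. Time is scaled so that the study ends at 1.

We observe $Z_{ki}$, $X_{ki}=\min(T_{ki},C_{ki},1)$ and $\Delta_{ki}=\epsilon_{ki}I\{T_{ki}<\min(C_{ki},1)\}$.

We condition on the covariates and on the characteristics of the centers. Given these, all the pairs $(T_{ki},\epsilon_{ki})$ and all the $C_{ki}$ are mutually independent. Random center effects are covered by this conditioning.

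Write $L=\log(3d)$, and assume $n>L$, so that $\delta<1$. Let $S$ be the support of the true coefficient $\beta_0$, and let $B\ge2$ be an upper bound on the hazard of $X_{ki}$ before time 1.

### 2.2 Penalized Pairwise Likelihood for the Stratified PSH Model

#### 2.2.1 Model

The cumulative incidence of cause 1 in center $k$ is

$$F_{1k}(t;Z)=1-\exp\{-\Lambda_k(t)\exp(\beta_0^TZ)\}.\tag{2}$$

The baseline $\Lambda_k$, the competing cumulative incidence $F_{2k}(t;Z)$ and the censoring survival function $G_k(t)=P(C_{ki}>t)$ are unknown. They may vary freely with $k$. This is the model of regular stratification, without the requirement that $n_k\to\infty$.

A patient who has the competing event at time $u$ should remain in the risk set at time $t$ with weight $G_k(t)/G_k(u)$. The weight has to be estimated from the other patients of the same center, and this fails once all of them have left follow-up. Early in the study, that is unlikely to have happened. We therefore use center $k$ only up to time $h_k$, and define

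$$h_k=\delta^{1/n_k}/B,\qquad n_*=\sum_kn_k\delta^{1/n_k}=L/\delta^2 .$$

The number $n_*$ serves as an effective sample size.

Let $R_k(v)=\sum_iI(X_{ki}\ge v)$. At an observed cause 1 failure time $t$ in center $k$, define

$$\hat w_{kj}(t)=I(X_{kj}>t)+I(X_{kj}<t,\Delta_{kj}=2)\prod_{v}\Big\{1-\frac1{R_k(v)-1}\Big\}.\tag{3}$$

The product runs over the observed censoring times of center $k$ in $(X_{kj},t)$. This is the Fine–Gray weight, with the patient who fails at $t$ left out of the Kaplan–Meier estimator.

Put $V_{kij}=I(X_{ki}\le h_k,\Delta_{ki}=1)\,\hat w_{kj}(X_{ki})$. The log pairwise likelihood is

$$l^P(\beta)=-\sum_{k=1}^K\frac1{n_k-1}\sum_{i\ne j}V_{kij}\log\big[1+\exp\{\beta^T(Z_{kj}-Z_{ki})\}\big].$$

The penalized estimator $\tilde\beta$ is any maximizer of

$$Q^P(\beta)=l^P(\beta)-n_*\lambda\|\beta\|_1 .\tag{4}$$

A variable is selected if its estimated coefficient exceeds a threshold proportional to $\lambda$ in absolute value.

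For centers of size $m$ and a window of length $h$, the normalized score has bias at most of order $(Bh)^m$. Its largest random error is of order $\{L/(nh)\}^{1/2}$. Equation (1) balances the two. Theorem 1 in Appendix A gives the resulting guarantees.

#### 2.2.2 Implementation Issues

The weights do not involve $\beta$. Maximizing (4) is therefore a weighted logistic LASSO regression, without intercept, on within-center differences of covariates. No matrix has to be inverted within a center, which Fu et al. (2016) identified as an obstacle to coordinate descent. The root of (1) can be found by bisection. For pairs, the product in (3) is empty, and no censoring distribution is estimated at all.

### 2.3 Limits of Estimation and Selection

Discarding most of the follow-up of a small center seems wasteful. Theorem 2 in Appendix B shows that the discarded data cannot improve the rate.

The argument exploits the fact that competing events remove patients who would otherwise reveal the censoring distribution. On an interval of length $h$, we let competing events and censoring alternate with a random phase. This changes $\log G_k$ by a prescribed amount of order $h^p$, while leaving the joint law of any $p-1$ patients unchanged.

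An undetected change in $G_k$ alters the number of unobserved cause 1 failures, and so alters the subdistribution risk sets. The altered risk sets can then offset a change in $\beta_0$. A parity constraint among three random signs conceals an offset of order $h^m$ from all $m$ patients of the center. Further small changes in $G_k$ maintain the offset until the end of the study. The information that remains is of the same order as that in the first window.

## 3 The Rate in Three Designs

Let $\bar m=n/K$. Jensen's inequality gives $n_*/n\ge\delta^{1/\bar m}$, and hence

$$(L/n)^{1/2}\le\delta\le(L/n)^{\bar m/(2\bar m+1)}.\tag{5}$$

The second inequality is an equality for centers of equal size. For given $n$ and $K$, equal sizes are thus the least favorable allocation.

### 3.1 Few Large Centers

If $K$ is bounded, (5) gives $\delta\asymp(L/n)^{1/2}$. Theorem 1 then provides selection at the usual high-dimensional rate, including when $d>n$.

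### 3.2 Many Small Centers

If all centers have a fixed size $m$, then $\delta=(L/n)^{m/(2m+1)}$. For fixed $d$, the rates for $m=2,3,4$ are $n^{-2/5}$, $n^{-3/7}$ and $n^{-4/9}$. The lower bound holds already for $d=1$, so knowing the true set of variables does not restore the rate $n^{-1/2}$.

### 3.3 Growing or Unequal Centers

For equal sizes, $\delta$ exceeds $(L/n)^{1/2}$ by the factor $(n/L)^{1/(4m+2)}$. For fixed $d$, root-$n$ estimation is therefore possible exactly when $m$ is at least of order $\log K$.

In general, put $\rho=(L/n)^{1/2}$, so that $(\delta/\rho)^2=n/n_*$. If $\delta\le C\rho$, then $\rho^{1/n_k}\le\delta^{1/n_k}\le C^{1/2}\rho^{1/n_k}$, and the first of these inequalities always holds. Hence $\delta/\rho$ is bounded if and only if $n^{-1}\sum_kn_k\rho^{1/n_k}$ is bounded away from zero. Equivalently, a nonvanishing fraction of the patients must belong to centers of size at least of order $\log(n/L)$.

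## 4 Application

The registry analyzed by Fu et al. (2016) has 33,690 patients, 256 centers and 47 variables. Suppose that each center has at least two patients. Then (5) shows that $\delta$ exceeds $(L/n)^{1/2}$ by less than 2%, however the patients are distributed among centers. For the same number of patients in matched pairs, the factor would be about 2.4.

These figures compare rates and ignore constants. They suggest that center-specific censoring is mainly a concern for matched or finely stratified analyses.

## 5 Discussion

Stratification removes an unknown baseline at no cost in rate, both in the Cox model and in the PSH model with known censoring distributions. It does not remove an unknown censoring distribution from the PSH model, and equation (1) gives the cost.

The lower bound is a worst-case statement over bounded hazards. Its least favorable hazards change rapidly in time, and smoothness assumptions might allow faster rates. The bound for selection uses one large coefficient and a case mix that varies among centers, so particular designs may be easier. Some of the least favorable centers have almost no events of interest. Section B.4 shows that root-$n$ estimation remains impossible when such centers are excluded.

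We have not optimized constants, studied data-driven tuning or derived a limiting distribution. When all centers are large, the partial likelihood over the whole follow-up should be more efficient than (4) by a constant factor.

## Appendix A. Finite Sample Properties of the Penalized Estimator

Let $r_{ki}=\exp(\beta_0^TZ_{ki})$ and

$$J_{kij}(t)=\int_0^tG_k(u)^2\exp\{-(r_{ki}+r_{kj})\Lambda_k(u)\}\,d\Lambda_k(u).$$

For $t\in[0,1]$, put $t_k=\max(t,h_k)$, $n(t)=\sum_kn_kt_k$ and

$$\mathcal I(t)=\sum_k\frac1{n_k-1}\sum_{i<j}\frac{r_{ki}r_{kj}}{r_{ki}+r_{kj}}J_{kij}(t_k)\,(Z_{ki}-Z_{kj})^{\otimes2}.$$

This is the expected information of the pairwise likelihood with the true weights, when center $k$ is followed to time $t_k$. Fix $s\ge1$, $B\ge2$ and $0<\kappa\le1$. We use the following conditions.

**A1.** $\|Z_{ki}\|_\infty\le1$ for all $k,i$, and $|S|\le s$.

**A2.** On $[0,1]$, the functions $\Lambda_k$, $F_{2k}(\cdot\,;Z_{ki})$ and $G_k$ are absolutely continuous, with $\Lambda_k(0)=F_{2k}(0;Z_{ki})=0$ and $G_k(0)=1$. The hazard of $\min(T_{ki},C_{ki})$ is at most $B$.

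**A3.** $\|\mathcal I(t)v\|_\infty\ge\kappa\,n(t)\|v\|_\infty$ for all $t\in[0,1]$ and all $v$ with $\|v\|_1\le4s\|v\|_\infty$.

Condition A3 is a cone invertibility condition of the kind used by Huang et al. (2013). It requires information to accumulate linearly in time, on average over centers.

To interpret it, note that $e^{-2B}\Lambda_k\le J_{kij}\le\Lambda_k$. Suppose that $d$ is fixed, the linear predictors are bounded and the centers have equal size. Let $\hat\Sigma_k$ be the sample covariance matrix of the covariates in center $k$. Then A3 holds, for some $\kappa$, whenever the smallest eigenvalue of $K^{-1}\sum_k\Lambda_k(t)\hat\Sigma_k$ is at least a constant multiple of $t$.

For given center sizes and $d$, let $\mathcal P$ be the set of all configurations of $\beta_0$, the covariates and $(\Lambda_k,F_{2k},G_k)_{k\le K}$ that satisfy A1–A3.

**Theorem 1.** *There is an absolute constant $A_0$ with the following property. Let $A\ge A_0$ and $\lambda=A\delta$, and suppose that $s\lambda\le\kappa/(26B)$. For every configuration in $\mathcal P$, parts (a) and (b) hold with probability at least $1-(3d)^{-A}$.*

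*(a) (Estimation) $\|\tilde\beta-\beta_0\|_\infty\le3B\lambda/\kappa$.*

*(b) (Selection) If $\min_{j\in S}|\beta_{0j}|>6B\lambda/\kappa$, then $\{j:|\tilde\beta_j|>3B\lambda/\kappa\}=S$.*

*(c) (Known censoring) Suppose that the $G_k$ are known. In the estimator, replace $h_k$ by 1, $n_*$ by $n$, and the product in (3) by $G_k(t)/G_k(X_{kj})$. Then the statements above hold, on the same class $\mathcal P$, with $\lambda=A(L/n)^{1/2}$.*

### A.1 Bias of the Weights

By A2, there are almost surely no ties before time 1. Also $P(X_{ki}\le t)\le Bt$ for $t<1$, and the censoring hazard $\gamma_k$ is at most $B$.

**Lemma 1.** *For $i\ne j$,*

$$0\le EV_{kij}-r_{ki}J_{kij}(h_k)\le\delta^{1+1/n_k}.$$

*Proof.* Drop the index $k$ and write $m=n_k$. Consider the $m-2$ patients other than $i$ and $j$. Let $R^\circ$ be their number at risk and $N^\circ$ their censoring counting process. Let $\hat G(u,t)$ be their Kaplan–Meier product for censoring over $(u,t]$. Then

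$$\hat G(u,t)=1-\int_{(u,t]}\hat G(u,v-)\frac{I\{R^\circ(v)>0\}}{R^\circ(v)}\,dN^\circ(v),$$

and $N^\circ$ has intensity $R^\circ\gamma$. For fixed $u$, the mean $\mu(t)=E\hat G(u,t)$ therefore solves $\mu'=-\gamma\mu+\gamma q$ with $\mu(u)=1$, where

$$0\le q(v)=E[\hat G(u,v-)I\{R^\circ(v)=0\}]\le(Bv)^{m-2}.$$

Consequently

$$0\le\mu(t)-\frac{G(t)}{G(u)}=\int_u^t\frac{G(t)}{G(v)}\gamma(v)q(v)\,dv\le(Bt)^{m-1}.$$

This includes the case $m=2$, in which $R^\circ=0$ and $q=1$.

Define $W(t)=I(X_j>t)+I(X_j<t,\Delta_j=2)\hat G(X_j,t)$. This process is independent of patient $i$. On $\{\Delta_i=1\}$ we have $\hat w_j(X_i)=W(X_i)$, because $R(v)-1=R^\circ(v)$ for $X_j<v<X_i$.

The observed competing event of patient $j$ has subdistribution $G\,dF_2$, and $P(X_j>t)=G(1-F_1-F_2)(t)$. Hence

$$0\le EW(t)-G(t)e^{-r_j\Lambda(t)}\le(Bt)^{m-1}P(X_j\le t)\le(Bt)^m .$$

Integrate this over $[0,h]$ against $Gr_ie^{-r_i\Lambda}d\Lambda$, the subdistribution of an observed cause 1 failure of patient $i$. Its mass is at most $Bh$, and $(Bh)^{m+1}=\delta^{1+1/m}$. ∎

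### A.2 Concentration

For a nonrandom array with $|a_{kij}|\le1$, let

$$U(a)=\frac1{n_*}\sum_k\frac1{n_k-1}\sum_{i\ne j}a_{kij}V_{kij}.$$

Let $\bar U(a)$ be the same sum with $V_{kij}$ replaced by $r_{ki}J_{kij}(h_k)$. By Lemma 1,

$$|EU(a)-\bar U(a)|\le\delta.\tag{6}$$

**Lemma 2.** *For $0<z\le1$,*

$$P\{|U(a)-EU(a)|\ge z\}\le2\exp(-n_*z^2/134).$$

*Proof.* We first show that deleting patient $l$ from a center of size $m$ changes $n_*U(a)$ by at most 4, the divisor $m-1$ being kept. The terms with $i=l$ contribute at most 1, and so do those with $j=l$. It suffices to show, for each $j\ne l$ with $\Delta_j=2$, that the changes in $\hat w_j(X_i)$ sum to at most 2 over the cause 1 failures $i\ne l$.

Consider the censoring times $v>X_j$ that precede at least one such failure. Let $g_v=1-1/\{R(v)-1\}$, and let $g_v^-$ be the corresponding factor after deletion, with $g_v^-=1$ if $v=X_l$. All these factors lie in $[0,1]$. The change in $\hat w_j(X_i)$ is therefore at most

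$$\sum_{v<X_i}|g_v-g_v^-|\prod_{v'<v}g_{v'} .$$

Sum over $i$, and distinguish three cases.

- If $v>X_l$, the two factors agree.
- If $v<X_l$, they differ by $1/[\{R(v)-1\}\{R(v)-2\}]$, and at most $R(v)-2$ indices $i$ are involved. These times contribute at most $\sum_v(1-g_v)\prod_{v'<v}g_{v'}\le1$.
- If $v=X_l$, they differ by $1/\{R(v)-1\}$, and at most $R(v)-1$ indices are involved. This time contributes at most 1.

This proves the deletion bound. Replacing the outcome of one patient thus changes $n_*U(a)$ by at most 8. It changes nothing if both the old and the new time exceed $h_k$.

Reveal the patients one at a time. By independence, the Doob martingale of $n_*U(a)$ has increments bounded by 8. The increment for a patient in center $k$ has conditional variance at most $64Bh_k$, and these bounds sum to $64n_*$.

For a martingale with increments bounded by $b$ and total conditional variance at most $\sigma^2$, a deviation of size $y$ has probability at most $2\exp[-y^2/\{2(\sigma^2+by/3)\}]$ (Freedman, 1975). Take $y=n_*z$. ∎

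### A.3 Proof of Theorem 1.a and 1.b

Let $\mathcal L=-l^P/n_*$, $\hat H=\nabla^2\mathcal L(\beta_0)$ and $H=\mathcal I(0)/n_*$.

Each coordinate of $\nabla\mathcal L(\beta_0)/2$ has the form $U(a)$, with $a_{kij}$ a coordinate of $(Z_{kj}-Z_{ki})r_{kj}/\{2(r_{ki}+r_{kj})\}$. For these arrays $\bar U(a)=0$, since the terms $(i,j)$ and $(j,i)$ cancel. Each entry of $\hat H$ also has the form $U(a)$, and $\bar U(a)$ is the corresponding entry of $H$.

Apply (6), and Lemma 2 with $z=\lambda/8$, to these $d+d^2$ arrays. Since $n_*\delta^2=L$, for $A\ge8$ we obtain

$$\|\nabla\mathcal L(\beta_0)\|_\infty\le\lambda/2,\qquad\max_{b,b'}|\hat H_{bb'}-H_{bb'}|\le\lambda/4,\tag{7}$$

except with probability at most $(3d)^{2-A^2/8576}$. This is at most $(3d)^{-A}$ for $A\ge A_0=10^4$.

Assume (7). The function $\mathcal L$ is convex and nonnegative, so $\tilde\beta$ exists. Put $u=\tilde\beta-\beta_0$. Convexity and optimality give

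$$0\le\mathcal L(\tilde\beta)-\mathcal L(\beta_0)-u^T\nabla\mathcal L(\beta_0)\le\tfrac32\lambda\|u_S\|_1-\tfrac12\lambda\|u_{S^c}\|_1 .$$

Thus $\|u\|_1\le4s\|u\|_\infty$.

Let $g=\nabla\mathcal L(\tilde\beta)-\nabla\mathcal L(\beta_0)$. The optimality conditions give $\|g\|_\infty\le3\lambda/2$, and so $u^Tg\le6\lambda s\|u\|_\infty$.

The function $\phi(z)=\log(1+e^z)$ satisfies $|\phi'''|\le\phi''$, a property exploited by Bach (2010). For $\iota=\phi'(z+b)-\phi'(z)$, it implies

$$\phi''(z)(1-e^{-|b|})\le|\iota|\le\phi''(z)(e^{|b|}-1).$$

Hence $(1-|b|)|\iota|\le\phi''(z)|b|\le(1+|b|)|\iota|$, that is, $|\iota-\phi''(z)b|\le b\iota$.

Apply this to every pair, with $z=\beta_0^T(Z_{kj}-Z_{ki})$ and $b=u^T(Z_{kj}-Z_{ki})$. The weights are nonnegative and $\|Z_{kj}-Z_{ki}\|_\infty\le2$, so

$$\|g-\hat Hu\|_\infty\le2u^Tg\le12\lambda s\|u\|_\infty .$$

Since $n(0)=n_*/B$, Condition A3 and (7) now yield

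$$(\kappa/B)\|u\|_\infty\le\|Hu\|_\infty\le\tfrac32\lambda+13\lambda s\|u\|_\infty .$$

As $13\lambda s\le\kappa/(2B)$, this proves (a). Part (b) follows from (a). ∎

### A.4 Proof of Theorem 1.c

With the true weights, $EV_{kij}=r_{ki}J_{kij}(1)$, so there is no bias. Deleting a patient changes the unnormalized sum by at most 2, so Lemma 2 holds with $n$ in place of $n_*$. Repeat Section A.3 with $H=\mathcal I(1)/n$, using A3 at $t=1$. ∎

## Appendix B. Lower Bounds for Estimation and Selection

**Theorem 2.** *There are absolute constants $\kappa_0,c_1>0$, and a constant $c_0>0$ depending only on $B$, with the following property. Suppose that*

$$\kappa\le\kappa_0,\qquad s\ge\min(2,d),\qquad\delta\le c_0,\qquad s\delta\log(1/\delta)\le c_0 .$$

*(a) (Estimation) For every estimator $\hat\beta$,*

$$\sup_{\mathcal P}P\big(\|\hat\beta-\beta_0\|_\infty\ge c_1\delta/2\big)\ge1/20 .$$

*(b) (Selection) If $d\ge2$, then for every selection procedure $\hat S$ there is a configuration in $\mathcal P$ with $\min_{j\in S}|\beta_{0j}|\ge c_1\delta$ and $P(\hat S\ne S)\ge1/20$.*

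Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. We write KL for the Kullback–Leibler divergence.

### B.1 Masking a Change in the Censoring Distribution

It is convenient to specify a center through its observable law. Let $y>0$ be absolutely continuous with $y(0)=1$, and let $f_0\ge0$. Define

$$G(t)=\exp\Big(-\int_0^tf_0/y\Big).$$

Given a baseline $\Lambda$ and a relative risk $r$, put

$$F_1=1-e^{-r\Lambda},\qquad f_1=GF_1',\qquad f_2=-y'-f_0-f_1 .$$

Suppose that $f_2\ge0$, and set $F_2(t)=\int_0^tf_2/G$. Since $(y/G)'=(y'+f_0)/G$, we have $1-F_1-F_2=y/G>0$.

These functions therefore define a valid instance of model (2). The patient has $P(X>t)=y(t)$, hazard $-y'/y$, and subdensities $f_0,f_1,f_2$ for $\Delta=0,1,2$. If $y$ and $f_0$ are the same for all patients in the center, then so is $G$.

**Lemma 3.** *Let $M\subset[0,1]$ be an interval of length $\ell$, and let $p\ge1$ be an integer. There are functions $y_\theta,f_{0\theta}$ on $M$, indexed by an angle $\theta$, and a constant $\Gamma_M\in[0,\ell]$, with the following properties.*

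*(i) Both functions are affine in $(\cos\theta,\sin\theta)$, and $y_\theta(t)=e^{-t}$ at the endpoints of $M$. Moreover $y_\theta>0$ and $0\le f_{0\theta}\le-y_\theta'\le2y_\theta$.*

*(ii) For every $\zeta$ with $|\zeta|\le(\ell/200)^p$, there is a finitely supported law of $\theta$ under which*

$$\int_Mf_{0\theta}/y_\theta=\Gamma_M+\zeta\quad\text{almost surely.}$$

*Under this law, every trigonometric polynomial in $\theta$ of degree less than $p$ has mean equal to its constant term.*

*Proof.* Map $M$ affinely and increasingly onto $[0,3]$, with coordinate $u$. Put $\alpha=\ell/100$ and

$$\varphi_\theta(u)=\begin{cases}u\cos\theta,&0\le u\le1,\\ \cos(2\pi u-\theta),&1\le u\le2,\\(3-u)\cos\theta,&2\le u\le3.\end{cases}$$

Define

$$y_\theta=e^{-t}\{1-\alpha\varphi_\theta(u)\},\qquad f_{0\theta}=\tfrac18e^{-t}\big[1+\cos\{2\pi(p-1)u+\theta\}\big]I(1<u<2).$$

Since $|\varphi_\theta|\le1$ and $|\varphi'_\theta|\le2\pi$, we have $0.8e^{-t}\le-y_\theta'\le1.2e^{-t}$. Also $f_{0\theta}\le e^{-t}/4$ and $y_\theta\ge0.99e^{-t}$. This proves (i).

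Substitute $\omega=2\pi u-\theta$, so that $2\pi(p-1)u+\theta=(p-1)\omega+p\theta$. The sine term integrates to zero, which leaves

$$\int_M\frac{f_{0\theta}}{y_\theta}=\frac\ell{24}\{b_0+b_{p-1}\cos(p\theta)\},\qquad b_q=\frac1{2\pi}\int_0^{2\pi}\frac{\cos(q\omega)}{1-\alpha\cos\omega}\,d\omega .$$

Expand the integrand of $b_q$ in powers of $\alpha$. Every term has a nonnegative integral, and the term of order $q$ contributes $(\alpha/2)^q$. Hence $\ell b_{p-1}/24\ge(\ell/200)^p$.

Set $\Gamma_M=\ell b_0/24$, and choose $\theta_0$ with $(\ell/24)b_{p-1}\cos(p\theta_0)=\zeta$. Let $\theta$ be uniform on $\{\theta_0+2\pi q/p:0\le q<p\}$. Then $\cos(p\theta)$ is constant, and $Ee^{\mathrm i j\theta}=0$ for $0<|j|<p$. ∎

### B.2 A Single Center

Consider $m$ patients with labels $a=(a_1,\dots,a_m)\in\{0,1\}^m$. Patient $i$ has relative risk $(2e^x)^{a_i}$.

**Lemma 4.** *Let $m\ge2$, $0<h\le1/100$ and $0<x_0\le(10^{-5}h)^m$. For each $x\in\{-x_0,x_0\}$, there is a finitely supported prior on $(\Lambda,F_2,G)$, not depending on $a$, with the following properties.*

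*(i) Condition A2 holds with $B=2$, and $G\ge e^{-2}$ and $\Lambda'\le1$. With prior probability at least $1/2$, $\Lambda(t)\ge t/400$ for all $t\in[0,1]$.*

*(ii) Let $P_{x,a}$ be the resulting mixture law of the $m$ outcomes. There is a law $\bar P_a$, the same for both signs of $x$, such that*

$$\mathrm{KL}(P_{x,a}\,\|\,\bar P_a)\le Cmhx_0^2 .$$

*Proof.*

**Step 1: the time axis.** Let $\varepsilon=1/\lfloor h^{-1/2}\rfloor$, so that $10h\le\varepsilon\le2h^{1/2}$ and $\varepsilon\ge h^{1/2}$.

Divide $(0,6h]$ into six *early* intervals of length $h$, named in order

$$E_0,\quad M_1,\quad E_+,\quad M_2,\quad E_-,\quad M_3 .$$

The $E$'s are *event* intervals and the $M$'s are *masking* intervals. Divide the remaining time into the *late* intervals $(6h,\varepsilon]$, $(\varepsilon,2\varepsilon]$, $(2\varepsilon,3\varepsilon],\dots$. These are alternately event and masking intervals, starting with an event interval.

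Draw independent uniform signs $\xi$ and $\eta$, and put

$$\sigma=\operatorname{sgn}(x)\,\xi\eta .$$

Cause 1 failures will occur only on the active set $\mathcal A$. It consists of $E_0$, $E_\xi$ and, if $\eta=+1$, all late event intervals. Let $\nu=1/20$ and

$$\bar F(t)=\nu\,|\mathcal A\cap[0,t]| .$$

For $t\ge6h$, this function does not depend on $\xi$.

If $\eta=+1$, then $|\mathcal A\cap[0,t]|\ge t/10$ for all $t$. This is immediate for $t\le\varepsilon$. For $t>\varepsilon$, the measure is at least $t/2-4h\ge t/10$.

**Step 2: the prior.** Let $\chi(u)=(1-u)\{1+2\log(1-u)\}$. On $[0,\nu]$ we have $|\chi'|\le3$ and $|\chi''|\le3$. Define a function $\psi$, constant on each event interval, by

$$\psi=\begin{cases}1&\text{on }E_0\text{ and on }(6h,\varepsilon],\\ 1\pm\sigma x_0/(\nu h)&\text{on }E_\pm,\\ 1+x\chi'(u_E)&\text{on every other late event interval }E.\end{cases}$$

Here $u_E$ is the value that $\bar F$ takes at the left endpoint of $E$ when $\eta=+1$. The bound on $x_0$ gives $1/2\le\psi\le3/2$.

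On event intervals, take $y(t)=e^{-t}$ and $f_0=0$. On masking intervals, use Lemma 3, with $p=m-1$ for the early ones and $p=m+1$ for the late ones. In each case take $\zeta=\log(\psi_{\rm next}/\psi_{\rm previous})$, where the two values belong to the adjacent event intervals. If the last interval is a masking interval, take $\zeta=0$ there.

These choices are admissible. On the early intervals,

$$|\zeta|\le60x_0/h\le(h/200)^{m-1}.$$

On the late intervals, since $\varepsilon^{m+1}\ge h^m$,

$$|\zeta|\le9x_0\le(\varepsilon/200)^{m+1}.$$

Draw the angles independently, given $(\xi,\eta)$. The laws of the early angles depend on $(x,\xi,\eta)$ only through $\sigma$ and $x_0$. The laws of the late angles do not depend on $(\xi,\eta)$.

By Lemma 3(ii), on every event interval

$$G=\bar G/\psi,\qquad\bar G(t)=\exp\Big(-\sum_{M\text{ before }t}\Gamma_M\Big)\in[e^{-1},1].$$

The function $\bar G$ is nonrandom and does not depend on $x$. Finally, set

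$$F(t)=\int_0^t\psi\,d\bar F,\qquad\Lambda=-\log(1-F).$$

A patient with relative risk $r\in[1,3]$ then has

$$f_1(t)=\nu\bar G(t)\,r\{1-F(t)\}^{r-1}I(t\in\mathcal A).\tag{8}$$

This is at most $3/20<e^{-1}$ and vanishes on the masking intervals. Hence $f_2\ge0$ everywhere, and Section B.1 supplies a valid center. The bounds on $\psi$, $\bar G$ and $\bar F$ prove (i).

**Step 3: a nearby reference law.** Keep the signs and the angles fixed. For a patient with label $a_i$, replace (8) by

$$\bar f_1(t)=\nu\bar G(t)\,2^{a_i}\{1-\bar F(t)\}^{2^{a_i}-1}I(t\in\mathcal A).$$

Replace $f_2$ by $\bar f_2=f_2+f_1-\bar f_1$, and leave $y$ and $f_0$ unchanged. On $\mathcal A$, both $\bar f_1$ and $\bar f_2$ are bounded below by a positive absolute constant.

If $a_i=0$, nothing has changed. If $a_i=1$, the ratio on $\mathcal A$ is

$$f_1/\bar f_1=e^x(1-F)^{2e^x-1}/(1-\bar F).$$

Put $D=F-\bar F$. The interval $E_\xi$ contributes exactly $\xi\sigma x_0=\eta x$ to $D$, and $|D|\le2x_0$ throughout. Taylor expansion gives

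$$\log\frac{f_1}{\bar f_1}=\frac{x\chi(\bar F)-D}{1-\bar F}+O(x_0^2).\tag{9}$$

On the early intervals, this is $O(x_0)$.

The late event intervals are active only when $\eta=+1$. In that case, for $t\ge6h$,

$$D(t)=x+\int_{6h}^t(\psi-1)\,d\bar F,\qquad x\chi\{\bar F(t)\}=x+x\int_0^t\chi'(\bar F)\,d\bar F .$$

The interval $[0,\varepsilon]$ contributes $O(x_0\varepsilon)$ to the difference of these expressions. On every later event interval, $\psi-1-x\chi'(\bar F)=O(x_0\varepsilon)$. Since $x_0\le\varepsilon$, expression (9) is $O(x_0\varepsilon)$ on the late intervals.

The chi-square divergence of one patient's law from its reference law is therefore at most $Cx_0^2(h+\varepsilon^2)$, which is $O(hx_0^2)$.

Let $\bar P_{x,a}$ be the mixture, over the signs and angles, of the product of the $m$ reference laws. KL is bounded by the chi-square divergence, is additive over products and is jointly convex. Thus

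$$\mathrm{KL}(P_{x,a}\,\|\,\bar P_{x,a})\le Cmhx_0^2 .$$

**Step 4: the reference mixture does not depend on the sign of $x$.** Fix the outcomes of all $m$ patients. Group the factors of their joint reference density according to the intervals in which the times fall. Each patient followed to time 1 contributes the constant $e^{-1}$. The remaining factors form a product

$$\Pi_1(\theta_1,\theta_2,\theta_3)\;\Pi_2(\xi)\;\Pi_3(\eta)\;\Pi_4(\text{late angles}).$$

The four groups are, in order, the early masking intervals, the early event intervals, the late event intervals and the late masking intervals. An empty group contributes 1. None of the four functions involves $x$.

The factor $\Pi_4$ has degree at most $m$ in each late angle. By Lemma 3 with $p=m+1$, its conditional mean given $(\xi,\eta)$ is its constant term, for either sign of $x$. For the other factors there are two cases.

*At most $m-2$ patients fall in the early masking intervals.* Lemma 3 with $p=m-1$ shows that the conditional mean of $\Pi_1$ is also its constant term. The mean of $\Pi_2(\xi)\Pi_3(\eta)$ does not depend on $x$.

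*At least $m-1$ patients fall in the early masking intervals.* At most one patient lies elsewhere, so at least one of $\Pi_2$ and $\Pi_3$ equals 1. The conditional mean of $\Pi_1$ is a function of $\sigma$, and it is the same function for both signs of $x$. For either sign, $\sigma$ is uniform, is independent of $\xi$, and is independent of $\eta$. The mean of the product therefore does not depend on the sign of $x$.

Thus $\bar P_{x_0,a}=\bar P_{-x_0,a}$, which proves (ii). ∎

### B.3 Proof of Theorem 2

**The hypotheses.** Let $x_0=c_1\delta$, where $c_1\le1/10$ is chosen below, and take $c_0\le c_1$. With $e_j$ the coordinate vectors, consider

$$\beta^{j,\pm}=(\log2)e_1\pm x_0e_j,\qquad j=1,\dots,d .$$

Call center $k$ *small* if $x_0^{1/n_k}\le10^{-7}$, and *large* otherwise. Small centers have $n_k\le2\log(1/\delta)$.

Generate the covariates as $Z_{ki}=a_{ki}W_{ki}$. The $a_{ki}$ are independent and uniform on $\{0,1\}$. The vector $W_{ki}$ has first coordinate 1, and its other coordinates are independent uniform signs. In a small center, all patients share one vector $W_k$. In a large center, each patient has a separate vector. All distinct draws are independent.

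Under $\beta^{j,\pm}$, the relative risks in a small center are $(2e^x)^{a_{ki}}$, where $x=\pm x_0(W_k)_j$. Draw the parameters of that center from the prior of Lemma 4, with $h=10^5x_0^{1/n_k}$, independently across centers. In a large center, take $\Lambda_k(t)=t/2$, with no censoring and no competing events before time 1.

Let $P^{j,\pm}$ be the joint law of the $a_{ki}$, the $W_{ki}$ and the outcomes. Every configuration in this mixture satisfies A1 and A2.

**The divergence.** Define a law $\bar P$ with the same distribution of the $a_{ki}$ and $W_{ki}$. Given these, small centers follow the laws $\bar P_a$ of Lemma 4. Large centers follow the model just described, with coefficient $(\log2)e_1$. The law $\bar P$ is the same for all hypotheses.

By Lemma 4, a small center contributes at most $Cn_kx_0^{2+1/n_k}$ to the divergence. A large center consists of censored exponential observations whose log rates change by at most $x_0$. It contributes at most $Cn_kx_0^2\le10^7Cn_kx_0^{2+1/n_k}$. By (1),

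$$\mathrm{KL}(P^{j,\pm}\,\|\,\bar P)\le C\sum_kn_kx_0^{2+1/n_k}\le Cc_1^2L\le L/10,\tag{10}$$

once $c_1$ is a sufficiently small absolute constant.

**Condition A3.** Fix a hypothesis $\beta^{j,\pm}$. We show that A3 holds with probability at least $19/20$ over the covariates and the center parameters.

All relative risks lie in $[1,3]$, $G_k\ge e^{-2}$ and $\Lambda_k'\le1$. Given the covariates, Lemma 4(i) therefore shows that $EJ_{kii'}(t_k)\ge ct_k$ in small centers. The same bound is immediate in large centers.

Also $E(Z_{ki}-Z_{ki'})^{\otimes2}\succeq\frac12\mathrm{Id}$, as one sees by restricting to the event $a_{ki}\ne a_{ki'}$. Hence, for an absolute constant $c_2>0$,

$$E\mathcal I(t)\succeq c_2\,n(t)\,\mathrm{Id}.$$

Reversing the sign of any coordinate outside $\{1,j\}$, for all patients, preserves the relative risks and the joint law of covariates and parameters. Thus $E\mathcal I(t)$ is block diagonal, with blocks of size at most two. It follows that

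$$\|E\mathcal I(t)\,v\|_\infty\ge2^{-1/2}c_2\,n(t)\|v\|_\infty\quad\text{for all }v.\tag{11}$$

Regard an entry of $\mathcal I(t)$ as a function of independent inputs. There is one input for each small center, and one for each patient of a large center. Changing an input changes the entry by at most $Cn_kt_k$ in the first case and $Ct_k$ in the second. The squares of these bounds sum to at most $Cn(t)\log(1/\delta)$.

If the squared bounds sum to at most $\sigma^2$, a deviation of size $z$ from the mean has probability at most $2\exp(-2z^2/\sigma^2)$ (McDiarmid, 1989). We have $n(t)\ge L/(B\delta^2)$ and $s\delta\log(1/\delta)\le c_0$. A deviation larger than $c_2n(t)/(32s)$ thus has probability at most

$$2\exp\Big\{-\frac{c\,n(t)}{s^2\log(1/\delta)}\Big\}\le2\exp\Big\{-\frac{cL\log(1/\delta)}{Bc_0^2}\Big\}.$$

Take a union bound over the $d^2$ entries and over the multiples of $\delta^2$ in $[0,1]$. For $c_0$ small enough, the total probability is at most $1/20$.

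The entries of $\mathcal I(t)$ and $E\mathcal I(t)$ are $Cn$-Lipschitz in $t$. The function $n(t)$ is nondecreasing and at least $n\delta^{1/2}/B$. Moving from $t$ to the preceding grid point therefore costs at most $CB\delta^{3/2}n(t)$. This is at most $c_2n(t)/(32s)$ for $c_0$ small enough.

With probability at least $19/20$, every entry of $\mathcal I(t)-E\mathcal I(t)$ is then at most $c_2n(t)/(16s)$ in absolute value, simultaneously for all $t$. Together with (11), this gives A3 for every $\kappa\le\kappa_0=\min(1,c_2/4)$.

**The testing argument.** For (a), use all $2d$ hypotheses. They are at least $x_0$ apart in the maximum norm, so the success events $\{\|\hat\beta-\beta^{j,\pm}\|_\infty<x_0/2\}$ are disjoint.

For (b), use the $d\ge2$ hypotheses $\beta^{j,+}$. Their supports are distinct, so the events of correct selection are disjoint. Their nonzero coefficients are at least $x_0$.

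In both cases there are $N\ge2$ disjoint events, and $L\le3\log N$. One of these events has $\bar P$-probability at most $1/N$. Suppose that it had probability at least $0.9$ under its own hypothesis. The binary entropy at $0.9$ is less than $0.33$, so the data processing inequality would give

$$\mathrm{KL}\ge0.9\log N-0.33>0.3\log N\ge L/10 .$$

This contradicts (10).

Under some hypothesis, the mixture probability of error therefore exceeds $1/10$. The configurations outside $\mathcal P$ have total weight at most $1/20$. Some configuration in $\mathcal P$ must then have error probability at least $1/20$. ∎

### B.4 Centers That All Have Events of Interest

The failure of root-$n$ estimation does not rest on the centers with $\eta=-1$. In Lemma 4, fix $\eta=+1$, use $p=m$ on the early masking intervals, and require $x_0\le(10^{-5}h)^{m+1}$.

Steps 1–3 apply as before, because $60x_0/h\le(h/200)^m$. Now $\Lambda(t)\ge t/400$ holds with certainty. In Step 4, either $\Pi_1$ has degree less than $m$, or all patients fall in the early masking intervals and $\Pi_2=1$. In both cases the reference mixture does not depend on the sign of $x$.

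Take $d=1$, centers of a fixed size $m$, and covariates alternating between 0 and 1. Condition A3 then holds with certainty for a sufficiently small absolute $\kappa$. With $h=10^5x_0^{1/(m+1)}$, the total divergence is at most $Cnx_0^{2+1/(m+1)}$.

For large $n$, the testing argument gives a lower bound of order $n^{-(m+1)/(2m+3)}$. This is slower than $n^{-1/2}$ for every fixed $m$, even though every center now has a cumulative baseline hazard of at least $t/400$.
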